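# FIXED-VOLUME STOPPING OF REPLICATED STOCHASTIC APPROXIMATIONS: THE TRACE OF THE HESSIAN DOES NOT CANCEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent replications of a Robbins-Monro algorithm yield a confidence ellipsoid whose limiting coverage is free of the unknown Hessian $H$. We show that this cancellation fails when the replications are run until the ellipsoid has a prescribed small volume. We assume convergence to a smooth non-degenerate maximizer, regular non-degenerate noise with four moments, and a gain $a/n$ in the central limit regime. With $m\ge d+3$ replications in dimension $d$, the key quantity is $\rho=2a|\operatorname{tr}H|/d-1$. When $\rho=1$, the stopped statistic converges to an explicit mixture of two scaled $F$ laws. For general $\rho$, the limiting non-coverage probability is asymptotic, at high confidence levels, to $\rho$ times that of the mixture. As $\rho\to\infty$, the limiting coverage of any fixed critical value decays like $\rho^{-1/(m-d-2)+o(1)}$. For Polyak-Ruppert averages, the mixture applies for every Hessian and gives asymptotically exact fixed-volume regions. With $d+1$ or $d+2$ replications the rule stops prematurely, and with $d+2$ its limiting coverage is zero.

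## 1 INTRODUCTION

The limiting covariance matrix of a Robbins-Monro (R-M) algorithm involves the Hessian of the objective, which is hard to estimate. Hsieh and Glynn (2002) avoid estimating it by running $m\ge d+1$ independent replications for $n$ iterations and forming Hotelling's ellipsoid from the final iterates. The unknown matrix then cancels from the limit law. Their run length is fixed in advance. A user who needs a given precision is more likely to watch the ellipsoid shrink, and to stop once it is small enough. This paper asks how much of the cancellation survives such stopping.

Glynn and Whitt (1992) prove that fixed-volume stopping is asymptotically valid when a strongly consistent covariance estimator is available; see also Vats, Flegal, and Jones (2019). A fixed number of replications supplies no such estimator. The closest work is that of Dong, Glynn, and Zhu (2018) and Dong and Glynn (2019), who recalibrate sectioning and standardized time series intervals for use at a stopping time. The scalar Brownian case of our results, in which Student's law loses two degrees of freedom, belongs to that line of work. It also follows from the last passage law of Getoor (1979), and we do not claim it. Other approaches to stopping use subsampling (Blanchet, Glynn, and Yang 2026) or confidence sequences (Xie et al. 2024; Aolaritei et al. 2026). Zhu et al. (2024) study parallel runs of fixed length.

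Two features separate our problem from the scalar Brownian one. The region can become small by flattening in a single direction. Moreover, the Hessian controls how fast the replications fluctuate, and hence how many chances the region has to flatten. We know of no earlier analysis of either effect. We derive an exact identity for the sample covariance at stopping, in which the trace of the Hessian appears as a coefficient. For $m\ge d+3$, the identity gives the limit law in closed form on a hypersurface of Hessians, the exact leading term of its tail for all admissible Hessians, and the exponent at which coverage collapses as the trace grows.

Section 2 states our assumptions and reduces the algorithms to an Ornstein-Uhlenbeck process. Section 3 analyzes the stopping rule; the main results are Theorems 1 and 2. Section 4 evaluates the formulas in two dimensions, and Section 5 lists what remains open.

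## 2 GAUSSIAN APPROXIMATION OF THE ITERATES

All vectors are row vectors. The symbols $\eta$ and $K$ denote positive constants that may change from line to line. Let $\alpha$ be an objective on $\Re^d$ with maximizer $\theta^*$, and let $Z(\theta)$ have mean $\nabla\alpha(\theta)$. Consider the recursion

$$\theta_{n+1}=\theta_n+a_{n+1}Z_{n+1}(\theta_n),\qquad a_n=an^{-\gamma},\tag{1}$$

where $a>0$ and $1/2<\gamma\le1$. Given the past $\mathcal F_n$, the vector $Z_{n+1}(\theta_n)$ has the law of $Z(\theta)$ at $\theta=\theta_n$.

**Assumption A.**

i) $\theta_n\to\theta^*$ a.s.;

ii) $\nabla\alpha(\theta)=(\theta-\theta^*)H+O(\|\theta-\theta^*\|^2)$ as $\theta\to\theta^*$, with $H$ symmetric and negative definite;

iii) near $\theta^*$, $E\|Z(\theta)\|^4$ is bounded and the covariance matrix of $Z(\theta)$ is $\Sigma+O(\|\theta-\theta^*\|^\eta)$, with $\Sigma$ positive definite.

We will need only the following property of an estimator $\hat\theta_n$.

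**Assumption B.** The sequence $(\hat\theta_n)$ can be constructed together with a stationary process $(U(s):s\in\Re)$ so that

$$\sqrt n(\hat\theta_n-\theta^*)=U(\log n)+O(n^{-\eta})\quad\text{a.s.},\qquad \mathrm dU=-UA\,\mathrm ds+\mathrm dB.$$

Here the eigenvalues of $A$ have positive real parts, and $B$ is a Brownian motion with positive definite covariance matrix $Q$.

Under Assumption B, put

$$\rho=\frac{2\operatorname{tr}A}{d}.$$

The next proposition is essentially known (Zhang 2016; Polyak and Juditsky 1992). We verify it in the form that we need.

**Proposition 1.** *Suppose that Assumption A holds.*

*a) If $\gamma=1$ and $aH+\frac12I$ is negative definite, then $\hat\theta_n=\theta_n$ satisfies Assumption B with $A=-aH-\frac12I$. Thus $\rho=2a|\operatorname{tr}H|/d-1$.*

*b) If $\gamma<1$, then $\hat\theta_n=n^{-1}\sum_{k<n}\theta_k$ satisfies Assumption B with $A=\frac12I$. Thus $\rho=1$.*

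**Proof.** Put $x_n=\theta_n-\theta^*$. Choose $\lambda>0$ below the smallest eigenvalue of $-H$, with $a\lambda>1/2$ in case a). When $n$ is large and $x_n$ lies in a small ball $\mathcal O$ about the origin, expansion of the fourth power and Young's inequality give

$$E[\|x_{n+1}\|^4\mid\mathcal F_n]\le(1-4\lambda a_{n+1})\|x_n\|^4+Ka_{n+1}^3.$$

Fix $0<\kappa<(3\gamma-1)/4$. Then $V_n=n^{4\kappa}\|x_n\|^4$ satisfies

$$E[V_{n+1}\mid\mathcal F_n]\le(1-\eta n^{-\gamma})V_n+Kn^{4\kappa-3\gamma},$$

and the last term is summable. For each large $k$, apply the almost supermartingale theorem of Robbins and Siegmund (1971) up to the first exit from $\mathcal O$ after time $k$. In view of i), we obtain

$$x_n=O(n^{-\kappa}),\qquad\sum_n n^{4\kappa-\gamma}\|x_n\|^4<\infty\quad\text{a.s.}\tag{2}$$

Let $\Delta_{n+1}=(Z_{n+1}(\theta_n)-\nabla\alpha(\theta_n))I(x_n\in\mathcal O)$. The indicator is eventually one. By iii) and (2), for small $\eta$ these martingale differences satisfy, a.s.,

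$$\sum_k k^{\eta-1}E[\|\Delta_k\|^2I(\|\Delta_k\|^2\ge k^{1-\eta})\mid\mathcal F_{k-1}]<\infty,$$

$$\sum_{k\le n}E[\Delta_k^T\Delta_k\mid\mathcal F_{k-1}]=n\Sigma+o(n^{1-\eta}).$$

Under these two conditions, an enlarged space carries a Brownian motion $B_0$ with covariance matrix $\Sigma$ such that

$$\sum_{k\le n}\Delta_k=B_0(n)+o(n^{1/2-\eta})\quad\text{a.s.}\tag{3}$$

(Zhang 2004, Theorem 1.3).

Theorem 3.1 of Zhang (2016) applies to (1) with $\gamma=1$, given the same two conditions, i), ii), and eigenvalues of $-aH$ exceeding $1/2$. It permits a remainder in the recursion that vanishes eventually. Its conclusion is that $x_n=\tilde x(n)+o(n^{-1/2-\eta})$ a.s., where

$$\mathrm d\tilde x=(a/t)(\tilde xH\,\mathrm dt+\mathrm dB_0).$$

The process $e^{s/2}\tilde x(e^s)$ solves the equation of Assumption B with $A=-aH-\frac12I$ and $Q=a^2\Sigma$. It differs from a stationary solution by $O(e^{-\eta s})$. This proves a).

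For b), choose $\kappa$ also larger than $\max(\gamma/4,\gamma-1/2)$, which is possible since $1/2<\gamma<1$. For large $k$,

$$x_kH=(x_{k+1}-x_k)/a_{k+1}-\Delta_{k+1}+O(\|x_k\|^2).$$

Sum over $k<n$. By (2) and summation by parts, the first terms contribute $O(n^{\gamma-\kappa})$. By (2) and the Cauchy-Schwarz inequality, the last terms contribute $O(n^{(1+\gamma-4\kappa)/2})$. Both exponents are below $1/2$. Hence (3) gives Assumption B with $U(s)=-e^{-s/2}B_0(e^s)H^{-1}$. □

## 3 COVERAGE UNDER FIXED-VOLUME STOPPING

Throughout this section, Assumption B is in force and $m\ge d+1$. Let $\hat\theta_{1n},\dots,\hat\theta_{mn}$ be independent replications of the sequence $(\hat\theta_n)$, with average $\bar\theta_n$. Put

$$S_n=\sum_{i=1}^m(\hat\theta_{in}-\bar\theta_n)^T(\hat\theta_{in}-\bar\theta_n),$$

$$\Lambda_n(c)=\{\theta:m(\bar\theta_n-\theta)S_n^{-1}(\bar\theta_n-\theta)^T\le c\}.$$

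For independent chi-square variables, write $\Psi_j(c)=P(\chi^2_d/\chi^2_j>c)$. Theorem 2 of Hsieh and Glynn (2002) says that $P(\theta^*\notin\Lambda_n(c))\to\Psi_{m-d}(c)$ as $n\to\infty$.

For fixed $c>0$, the volume of $\Lambda_n(c)$ is a constant multiple of $(\det S_n)^{1/2}$. The fixed-volume rule is therefore

$$T=T(\epsilon)=\min\{n\ge1:0<\det S_n\le\epsilon^{2d}\},$$

and we let $\epsilon\downarrow0$. Because singular matrices are excluded, $T\to\infty$ a.s.

A linear change of coordinates preserves both the coverage event and $\rho$, and merely rescales $\epsilon$. We may thus assume that $U(0)$ has covariance matrix $I$. The Lyapunov equation then reads $A+A^T=Q$, so that

$$b:=\operatorname{tr}Q=2\operatorname{tr}A=d\rho.$$

### 3.1 The Determinant Process

Let $X(s)$ be a $\nu\times d$ matrix whose rows are independent copies of $U(s)$, where $\nu\ge d$. Put

$$W=X^TX,\qquad F=\log\det W,\qquad v=4\operatorname{tr}(QW^{-1}),\qquad p=\frac{\nu-d-1}2.$$

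The process $W$ is stationary and ergodic, and $W(0)$ is a standard Wishart matrix. Its determinant is a product of independent chi-square variables with $\nu,\nu-1,\dots,2p+2$ degrees of freedom. Hence $E(\det W(0))^{-q}<\infty$ for $q<p+1$. If $p>0$, then $EW(0)^{-1}=I/(2p)$.

The following calculation is of the kind introduced by Bru (1991) for Wishart processes.

**Lemma 1.** *If $p\ge0$, then a.s. $W$ is never singular, and*

$$\mathrm dF=\mathrm dM+\left(\tfrac p2v-b\right)\mathrm ds,\qquad \mathrm d\langle M\rangle=v\,\mathrm ds,\tag{4}$$

*with $M$ a continuous local martingale. The same holds for the time-reversed process in its own filtration. If $p>0$, then $F(s)=o(|s|)$ a.s. as $|s|\to\infty$.*

**Proof.** The first and second derivatives of $\log\det X^TX$ in a direction $\Xi$ are

$$2\operatorname{tr}(W^{-1}X^T\Xi)$$

and

$$2\operatorname{tr}\big(W^{-1}\Xi^T(I-XW^{-1}X^T)\Xi\big)-2\operatorname{tr}\big((W^{-1}X^T\Xi)^2\big).$$

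At $\Xi=-XA$, the first equals $-b$. If $\Xi$ has independent $N(0,Q)$ rows, the first has variance $v$ and the second has mean $2(\nu-d-1)\operatorname{tr}(QW^{-1})=pv$. Itô's formula gives (4) up to the first singular time.

Until that time, $F(s)+bs$ is a time change of a Brownian motion with non-negative drift. It cannot tend to $-\infty$, so no singular time exists. Comparison of covariance functions shows that $U(-s)$ is an Ornstein-Uhlenbeck process with matrices $A^T$ and $Q$. The calculation therefore applies to it as well.

For $p>0$, put $Y=e^{-pF}$. By (4),

$$\mathrm dY=pbY\,\mathrm ds-pY\,\mathrm dM.\tag{5}$$

Thus $e^{-pbs}Y(s)$ is a positive supermartingale, and the maximal inequality gives

$$P\Big(\min_{[0,1]}F\le-x\Big)\le e^{pb-px}EY(0).$$

Also, $\max_{[0,1]}\|X\|$ has Gaussian tails. The last assertion follows from stationarity and the Borel-Cantelli lemma. □

For $p>0$, define

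$$\xi(s)=F(s)-d\cdot s,\qquad\sigma_\ell=\inf\{s\in\Re:\xi(s)\le\ell\}.$$

Lemma 1 shows that $\sigma_\ell$ is finite. By stationarity, the joint law of $\sigma_\ell+\ell/d$ and $W(\sigma_\ell+\cdot)$ does not depend on $\ell$. Note that $\det W(\sigma_0)=e^{d\sigma_0}$.

**Proposition 2.** *Let $m\ge d+3$ and $\nu=m-1$. As $\epsilon\downarrow0$,*

$$\big(\epsilon^2T,\;TS_T,\;\sqrt{mT}(\bar\theta_T-\theta^*)\big)\Rightarrow\big(e^{\sigma_0},\;W(\sigma_0),\;N\big),$$

*where $N$ is a standard normal vector independent of $W$.*

**Proof.** Let $U_1,\dots,U_m$ be the processes attached to the replications. Apply an orthogonal transformation to the replication index. This shows that their centered scatter matrix is a process $W$ with $\nu=m-1$, independent of $G=m^{-1/2}\sum_iU_i$.

Almost surely, $U_i(s)=O(s)$ as $s\to\infty$, and the oscillation of $U_i$ on $[\log n,\log(n+1)]$ is $O(n^{-1/3})$. Hence, with $n=\lceil e^s\rceil$,

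$$nS_n=W(s)+O(e^{-\eta s}),\qquad\sqrt{mn}(\bar\theta_n-\theta^*)=G(s)+O(e^{-\eta s})\quad\text{a.s.}\tag{6}$$

Likewise, $\det(nS_n)=\det W(s)+O(e^{-\eta s})$. So far we have used only $m\ge d+1$. Since $p>0$, Lemma 1 gives $\det W(s)=e^{o(s)}$, and therefore

$$\log\det S_n=\xi(s)+o(1)\quad\text{a.s.}$$

Put $\ell=2d\log\epsilon$ and fix $h>0$. Both $T$ and $\sigma_{\ell-h}$ tend to infinity a.s. The last display then shows that, a.s. for all small $\epsilon$,

$$\sigma_{\ell+h}\le\log T\le\sigma_{\ell-h}+h.$$

The difference $\sigma_{\ell-h}-\sigma_{\ell+h}$ has the law of $\sigma_{-h}-\sigma_h$. Now $\sigma_{-h}\ge\sigma_h$, and these two variables have the laws of $\sigma_0+h/d$ and $\sigma_0-h/d$. Thus $E(\arctan\sigma_{-h}-\arctan\sigma_h)\to0$ as $h\downarrow0$, and their difference tends to zero in probability. It follows that $\log T-\sigma_\ell\Rightarrow0$.

The process $(W,G)(\sigma_\ell+\cdot)$ is continuous, and its joint law with $\sigma_\ell+\ell/d$ is free of $\ell$. Moreover, $G(\sigma_\ell)$ is standard normal and independent of $W$. The result follows from (6). □

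### 3.2 An Identity for the Stopped Matrix

For $x\ge0$, let

$$\tau_x=\inf\{s\ge0:\xi(s)\le\xi(0)-x\}.$$

Our main tool is the identity below. The proof reverses time, so that $\sigma_\ell$ becomes a last passage time. It then uses the classical link between last passage times and local time; see Pitman and Yor (1981) and Chapter VI of Revuz and Yor (1999).

**Proposition 3.** *If $p>0$, then for every bounded measurable $f$,*

$$Ef(W(\sigma_0))=\frac{2p}d\,E\big[f(W(0))\operatorname{tr}(QW(0)^{-1})\big]+(1-\rho)\int_0^\infty pe^{-px}Ef(W(\tau_x))\,\mathrm dx.\tag{7}$$

**Proof.** Both sides are finite signed measures applied to $f$, so we may take $f$ continuous with $0\le f\le1$. Write $\hat W(u)=W(-u)$ and $\hat\xi(u)=\xi(-u)$. By Lemma 1,

$$\mathrm d\hat\xi=\mathrm d\hat M+\tfrac p2\,\mathrm d\langle\hat M\rangle+(d-b)\,\mathrm du.$$

Fix $\ell$, and put

$$\varphi(u)=\big(1-e^{-p(\hat\xi(u)-\ell)}\big)^+,\qquad g(u)=\sup\{t<u:\hat\xi(t)\le\ell\},\qquad k(u)=f(\hat W(g(u))).$$

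Let $L^\ell$ be the local time of $\hat\xi$ at $\ell$. The Itô-Tanaka formula gives

$$\mathrm d\varphi=pe^{-p(\hat\xi-\ell)}I(\hat\xi>\ell)\big(\mathrm d\hat M+(d-b)\,\mathrm du\big)+\tfrac p2\,\mathrm dL^\ell.$$

The process $k$ is bounded, predictable, and constant during each excursion of $\varphi$ from zero. The balayage formula (Revuz and Yor 1999, Theorem VI.4.2) therefore gives $\mathrm d(k\varphi)=k\,\mathrm d\varphi$. Also, $g(u)=u$ for $\mathrm dL^\ell$-almost every $u$.

Integrate over $[-r,r]$ and take expectations. The stochastic integral has mean zero, since $Ev(0)<\infty$. As $r\to\infty$, we have $\varphi(-r)\to0$, $\varphi(r)\to1$, and $k(r)\to f(W(\sigma_\ell))$ a.s. Hence

$$Ef(W(\sigma_\ell))=\frac p2E\int_\Re f(\hat W)\,\mathrm dL^\ell+p(d-b)\int_\Re E\big[k(u)e^{-p(\hat\xi(u)-\ell)};\hat\xi(u)>\ell\big]\mathrm du.\tag{8}$$

To evaluate the last term, shift time so that $-u$ becomes the origin. Its integrand then becomes

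$$E[f(W(\tau_x))e^{-px};x>0],\qquad\text{where }x=F(0)+d\cdot u-\ell.$$

Interchange the integral and the expectation, and change variables from $u$ to $x$. Since $(d-b)/d=1-\rho$, we obtain the last term of (7).

That term and the left side of (8) are free of $\ell$. So is the local time term, which thus equals its average over $\ell\in[0,d]$. By the occupation times formula and stationarity, this average is

$$\frac p{2d}\int_\Re E\big[f(W(0))v(0);\,0\le F(0)+d\cdot u\le d\big]\mathrm du=\frac p{2d}E[f(W(0))v(0)].$$

This is the first term on the right side of (7). □

### 3.3 The Limiting Coverage

For $m\ge d+3$, define

$$\pi_*(c)=\omega\,\Psi_{m-d-2}(c)+(1-\omega)\,\Psi_{m-d}(c),\qquad\omega=\frac{m-2}{d(m-d-1)}.\tag{9}$$

This function depends only on $m$ and $d$.

**Theorem 1.** *Suppose that Assumption B holds and $m\ge d+3$. Then the limit*

$$\pi(c)=\lim_{\epsilon\downarrow0}P(\theta^*\notin\Lambda_T(c))$$

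*exists for every $c>0$, and has the following properties.*

*a) If $\rho=1$, then $\pi(c)=\pi_*(c)$.*

*b) If $\rho\ge1$, then $\pi(c)\le\rho\pi_*(c)$. If $\rho\le1$, then $\pi(c)\ge\rho\pi_*(c)$.*

*c) For every $A$ and $Q$, $\pi(c)/\pi_*(c)\to\rho$ as $c\to\infty$.*

*d) For every $\eta>0$ there is a $K$, depending only on $m,d,c,\eta$, such that whenever $\rho\ge1$,*

$$K^{-1}\rho^{-\frac1{m-d-2}-\eta}\le1-\pi(c)\le K\rho^{-\frac1{m-d-2}+\eta}.$$

**Proof.** Here $2p=m-d-2\ge1$. Put $f_c(w)=P(Nw^{-1}N^T>c)$. By Proposition 2, the limit exists and equals $Ef_c(W(\sigma_0))$.

Write $W_0=W(0)$. If $f$ is invariant under orthogonal conjugation, then $E[f(W_0)W_0^{-1}]$ is a multiple of $I$. Consequently,

$$E[f(W_0)\operatorname{tr}(QW_0^{-1})]=\rho\,E[f(W_0)\operatorname{tr}W_0^{-1}].\tag{10}$$

This applies to $f_c$. In evaluating the right side for $f=f_c$, invariance allows us to rotate $N$ onto the first axis.

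Regress the first column of $X(0)$ on the remaining columns. Let $\beta$ be the coefficient vector, $R_0$ the residual sum of squares, and $W_{22}$ the Gram matrix of the remaining columns. Then $R_0$ is $\chi^2_{2p+2}$ and independent of $(\beta,W_{22})$. Furthermore,

$$(W_0^{-1})_{11}=\frac1{R_0},\qquad\operatorname{tr}W_0^{-1}=\frac{1+\|\beta\|^2}{R_0}+\operatorname{tr}W_{22}^{-1},$$

$$E\|\beta\|^2=E\operatorname{tr}W_{22}^{-1}=\frac{d-1}{2p+1}.$$

The $\chi^2_{2p+2}$ density multiplied by $2p/x$ is the $\chi^2_{2p}$ density. Hence

$$\frac{2p}dE[f_c(W_0)\operatorname{tr}W_0^{-1}]=\frac{2p+d}{d(2p+1)}\Psi_{2p}(c)+\frac{2p(d-1)}{d(2p+1)}\Psi_{2p+2}(c)=\pi_*(c).$$

Proposition 3 now yields

$$\pi(c)=\rho\,\pi_*(c)+(1-\rho)\,\tilde\pi(c),\qquad\tilde\pi(c)=\int_0^\infty pe^{-px}Ef_c(W(\tau_x))\,\mathrm dx\ge0.\tag{11}$$

Parts a) and b) follow.

For c), note that $c^p\pi_*(c)$ has a positive finite limit. It thus suffices to show that $c^p\tilde\pi(c)\to0$. We have $\|w^{-1}\|\le\|w\|^{d-1}/\det w$ in operator norm, and $\det W(\tau_x)=e^{d\tau_x-x}\det W_0$. Therefore

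$$NW(\tau_x)^{-1}N^T\le e^xR(\tau_x),\qquad R(s)=\frac{\|N\|^2\|W(s)\|^{d-1}e^{-d\cdot s}}{\det W_0}.$$

Substituting $x=y+\log c$ gives

$$c^p\tilde\pi(c)\le\int_{-\log c}^\infty pe^{-py}P\big(R(\tau_{y+\log c})>e^{-y}\big)\,\mathrm dy.$$

For each $y$ the integrand tends to zero, because $\tau_x\to\infty$ and $R(s)\to0$ a.s. With $R^*=\sup_{s\ge0}R(s)$, the integrand is dominated by $pe^{-py}P(R^*>e^{-y})$, whose integral over $\Re$ is $E(R^*)^p$.

This moment is finite by Hölder's inequality. Indeed, the supremum of the numerator of $R$ has all moments, while $1/\det W_0$ has moments of every order below $p+1$. Dominated convergence proves c).

For d), put $D=\det W(\sigma_0)=e^{d\sigma_0}$. No constant in the rest of the proof depends on $A$ or $Q$.

We begin with the upper bound. Fix $y>0$, and let

$$\zeta=\inf\{s\ge0:\det W(s)\le ye^{-d}\}.$$

If $\det W\le ye^{-d}$ somewhere in the unit interval ending at $(\log y)/d$, then $\xi\le0$ there, and so $D\le y$. Stationarity thus gives $P(D>y)\le P(\zeta>1)$.

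Before time $\zeta$, the process $Y$ is bounded by $e^{pd}y^{-p}$. Equation (5) then implies that

$$pb\,E\int_0^{\zeta\wedge1}Y\,\mathrm ds\le e^{pd}y^{-p}.$$

For $0<r<1$, Hölder's inequality gives

$$P(\zeta>1)\le E(\zeta\wedge1)\le\Big(E\int_0^{\zeta\wedge1}Y\,\mathrm ds\Big)^r\big(EY(0)^{-r/(1-r)}\big)^{1-r}\le K(\rho y^p)^{-r}.$$

The normal density is bounded, so $1-f_c(w)\le K\min(1,\sqrt{\det w})$. For any $r<1/(2p)$, it follows that

$$1-\pi(c)\le K\int_0^1P(D>t^2)\,\mathrm dt\le K\rho^{-r}\int_0^1t^{-2pr}\,\mathrm dt.$$

The last integral is finite, which proves the upper bound.

We turn to the lower bound. For $\rho\ge1$ and non-negative invariant $f$, equations (7) and (10) give

$$Ef(W(\sigma_0))\le\frac{2p\rho}dE[f(W_0)\operatorname{tr}W_0^{-1}].$$

The expectation on the right is finite for $f(w)=(\det w)^{-q}$ with $0<q<p$. To see this, use symmetry to replace $\operatorname{tr}W_0^{-1}$ by $d/R_0$, and recall that $\det W_0=R_0\det W_{22}$. The expectation is also finite for $f(w)=\|w\|^j$ with any $j>0$, by Hölder's inequality.

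By Markov's inequality, there is a $K\ge1$ such that, with probability at least $1/2$,

$$D\ge(K\rho)^{-1/q}\quad\text{and}\quad\|W(\sigma_0)\|\le(K\rho)^{1/j}.$$

If $w$ has eigenvalues $\lambda_i\le t$, where $t\ge1$, then

$$1-f_c(w)\ge\prod_iP(N_i^2\le c\lambda_i/d)\ge K^{-1}t^{-d/2}\sqrt{\det w}.$$

Hence $1-\pi(c)\ge K^{-1}\rho^{-1/(2q)-d/(2j)}$. Take $q$ close to $p$ and $j$ large. □

Theorem 1 and Proposition 1 have the following immediate consequences.

**Corollary 1.** *Suppose that Assumption A holds, $m\ge d+3$, and $0<\delta<1$.*

*a) For the averaged algorithm with $1/2<\gamma<1$, choose $c$ so that $\pi_*(c)=\delta$. Then $P(\theta^*\in\Lambda_T(c))\to1-\delta$, whatever $H$ and $\Sigma$ may be.*

*b) For the R-M algorithm of Proposition 1 a), no fixed $c$ keeps the limiting coverage bounded away from zero over all admissible Hessians.*

*c) For the same R-M algorithm, suppose it is known that $1\le\rho\le\bar\rho$. Choose $c$ so that $\pi_*(c)=\delta/\bar\rho$. Then the limiting coverage is at least $1-\delta$. For any fixed problem with $\rho=\bar\rho$, the limiting non-coverage probability is asymptotic to $\delta$ as $\delta\downarrow0$.*

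Thus valid stopping of the R-M algorithm requires only bounds on one scalar, the Laplacian of $\alpha$ at $\theta^*$. The matrix $H$ itself is not needed.

### 3.4 Too Few Replications

At a fixed run length, $d+1$ replications suffice. The next result shows that the two additional replications in Theorem 1 cannot be dropped.

**Theorem 2.** *Suppose that Assumption B holds and $m\in\{d+1,d+2\}$. Then $\epsilon^2T\Rightarrow0$ as $\epsilon\downarrow0$. If $m=d+2$, then $P(\theta^*\in\Lambda_T(c))\to0$ for every $c$.*

**Proof.** First let $\nu=d+1$, so that $p=0$. By Lemma 1, $F(-u)+bu$ is a continuous local martingale, and so it does not tend to $+\infty$. The stationary ergodic sequence

$$J_j=\max_{j\le u\le j+1}(-F(-u))^+$$

therefore satisfies $\limsup J_j/j\ge b>0$ a.s.

For a non-negative stationary ergodic sequence, this limit superior is a.s. zero or a.s. infinite (Tanny 1974). Here it must be infinite. Hence $\det W(s)<e^{d\cdot s}$ at arbitrarily negative times $s$. The same holds for $\nu=d$, since deleting a row of $X$ cannot increase the determinant.

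Now let $\nu=m-1$, and fix $K$ and $\eta$. The process $W$ is continuous, and a.s. non-singular at all rational times. So there are finitely many rationals $s_i<-K$ such that, with probability at least $1-\eta$, one of them satisfies

$$0<e^{-d\cdot s_i}\det W(s_i)<1.$$

Put $n_i=\lceil\epsilon^{-2}e^{s_i}\rceil$. By (6) and stationarity, the variables $\epsilon^{-2d}\det S_{n_i}$ converge jointly in law to the variables $e^{-d\cdot s_i}\det W(s_i)$. Thus

$$\liminf_{\epsilon\downarrow0}P(\epsilon^2T\le e^{-K})\ge1-\eta,$$

which proves the first assertion.

Let $m=d+2$, and consider the uncentered matrix

$$S_n'=\sum_i(\hat\theta_{in}-\theta^*)^T(\hat\theta_{in}-\theta^*).$$

When $S_n$ is non-singular,

$$\det S'_n=\det S_n\,\big(1+m(\bar\theta_n-\theta^*)S_n^{-1}(\bar\theta_n-\theta^*)^T\big).$$

Coverage at time $T$ therefore forces $T\ge T'$, where

$$T'=\min\{n\ge1:0<\det S'_n\le(1+c)\epsilon^{2d}\}.$$

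The matrix $nS_n'$ is approximated as in (6) by a process $W$ with $\nu=m$, for which $p=1/2>0$. The proof of Proposition 2 then shows that $\epsilon^2T'$ converges in law to a strictly positive variable. Since $\epsilon^2T\Rightarrow0$, we conclude that $P(T\ge T')\to0$. □

For $m=d+1$, coverage also tends to zero in the Gaussian model. Take the R-M algorithm of Proposition 1 a) with a quadratic objective, i.i.d. additive Gaussian noise, and a fixed $\theta_0$. The sequences $(\bar\theta_n)$ and $(S_n)$ are then independent. Given $(S_n)$, the vector $\sqrt{mT}(\bar\theta_T-\theta^*)$ is normal, with covariance matrix tending to a non-singular limit. To obtain coverage, it must lie in an ellipsoid whose volume is at most a constant multiple of $(\epsilon^2T)^{d/2}$. By Theorem 2, this volume tends to zero in probability.

## 4 NUMERICAL ILLUSTRATION

When $d=2$, we have $\Psi_j(c)=(1+c)^{-j/2}$, and (9) is elementary. Suppose that $\rho=1$, and that the fixed-run critical value for level $1-\delta$ is used at the stopping time. The limiting non-coverage probability is then

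$$\omega\,\delta^{(m-4)/(m-2)}+(1-\omega)\,\delta,\qquad\omega=\frac{m-2}{2(m-3)}.$$

Table 1 gives the resulting coverage, together with the critical value that restores the nominal level. Its entries are evaluations of the limit formulas, not simulation estimates.

Table 1: Fixed-Volume Stopping with $d=2$, $\rho=1$, and Nominal Coverage 0.95

| $m$ | Fixed-run $c$ | Its limiting coverage | Corrected $c$ |
|---|---|---|---|
| 4 | 19 | 0 | none exists |
| 5 | 6.37 | 0.711 | 225 |
| 6 | 3.47 | 0.834 | 12.8 |
| 10 | 1.11 | 0.918 | 1.46 |
| 20 | 0.395 | 0.940 | 0.427 |

The correction is expensive at $m=d+3$, but becomes modest with a few more replications.

Values of $\rho$ well above one arise naturally. The scalar queueing example of Hsieh and Glynn (2002) has $|H|=32$ and $a=0.1$. With a gradient estimator satisfying Assumption A, these values give $\rho=5.4$. At high confidence levels, the limiting non-coverage probability would then be about 5.4 times the Brownian prediction.

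## 5 CONCLUDING REMARKS

Replication removes the Hessian from the limit law at a fixed run length, but not at the fixed-volume stopping time. Under Assumption A and with at least $d+3$ replications, the leading effect at high confidence levels passes through the trace alone, and averaging removes the dependence entirely. Our negative results concern this particular stopping rule. They do not apply to two-stage designs in the manner of Stein (1945), or to rules based on strongly consistent covariance estimators.

Three questions are not settled here:

1. For $\rho\ne1$, identity (11) does not give $\pi(c)$ in closed form, and we do not know whether $\pi(c)$ at finite $c$ depends on the problem only through $\rho$.
2. For $\rho<1$, we have not proved that $\pi(c)\le\pi_*(c)$ for every $c$. This inequality would remove the lower bound on $\rho$ from Corollary 1 c).
3. For $m=d+1$, we have proved premature stopping in general, but zero limiting coverage only in the Gaussian model.

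## REFERENCES

Aolaritei, L., L. Lévy, F. Bach, and M. I. Jordan. 2026. Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551.

Blanchet, J., P. Glynn, and W. Yang. 2026. Extending subsampling to sequential stopping. arXiv:2609.00717.

Bru, M.-F. 1991. Wishart processes. *Journal of Theoretical Probability* 4:725–751.

Dong, J., and P. W. Glynn. 2019. The asymptotic validity of sequential stopping rules for confidence interval construction using standardized time series. In *Proceedings of the 2019 Winter Simulation Conference*.

Dong, J., P. W. Glynn, and Y. Zhu. 2018. A new approach to sequential stopping for stochastic simulation. American Mathematical Society meeting abstract 1139-60-274.

Getoor, R. K. 1979. The Brownian escape process. *Annals of Probability* 7:864–867.

Glynn, P. W., and W. Whitt. 1992. The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability* 2:180–198.

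Hsieh, M., and P. W. Glynn. 2002. Confidence regions for stochastic approximation algorithms. In *Proceedings of the 2002 Winter Simulation Conference*.

Pitman, J., and M. Yor. 1981. Bessel processes and infinitely divisible laws. In *Stochastic Integrals*, Lecture Notes in Mathematics 851, 285–370. Berlin: Springer.

Polyak, B. T., and A. B. Juditsky. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30:838–855.

Revuz, D., and M. Yor. 1999. *Continuous Martingales and Brownian Motion*. Third edition. Berlin: Springer.

Robbins, H., and D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. New York: Academic Press.

Stein, C. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16:243–258.

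Tanny, D. 1974. A zero-one law for stationary sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 30:139–148.

Vats, D., J. M. Flegal, and G. L. Jones. 2019. Multivariate output analysis for Markov chain Monte Carlo. *Biometrika* 106:321–337.

Xie, C., K. Jin, J. Liang, and Z. Zhang. 2024. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057.

Zhang, L.-X. 2004. Strong approximations of martingale vectors and their applications in Markov-chain adaptive designs. *Acta Mathematicae Applicatae Sinica, English Series* 20:337–352.

Zhang, L.-X. 2016. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Annals of Applied Probability* 26:3630–3658. arXiv:1602.05708.

Zhu, W., Z. Lou, Z. Wei, and W. B. Wu. 2024. High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346.
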